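# Augmented Lagrange Multipliers in Spaces of Continuous Functions: The Smoothness Threshold and the Size of the Penalty

Claude

*Autonomous unpublished manuscript*

Augmented Lagrangian duality for cone constrained problems takes a scalar product on the constraint space as given. We ask whether a suitable one can always be found when that space is $C(T)$. At a local solution with quadratic growth and surjective constraint derivative, we show that data of Gevrey class 2 admit a local augmented Lagrange multiplier with respect to $L^2(\mu)$ for some finite measure $\mu$ on $T$. For every infinite $T$, this fails in every Gevrey class of order $s>2$. For $m$ equality constraints, the mass of $\mu$ is the sum of the penalty parameters. Under the same assumptions, with max-norm constants and a neighborhood independent of $m$, the sum needed in the worst case is bounded for Gevrey class 2, is $m\exp(-\Theta((\log m)^{1/(s-1)}))$ for Gevrey class $s>2$, and is of order $m/(\log m)^{k-1}$ for class $C^k$, $k\ge3$.

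*Key words:* cone constraints; augmented Lagrangian; penalty parameters; Gevrey classes; Grothendieck's inequality

*MSC subject classification:* Primary: 90C30; secondary: 90C48, 46G05

## 1. Introduction

The method of multipliers goes back to Hestenes (1969) and Powell (1969), and in Powell's version every constraint has its own penalty parameter. Rockafellar (1974) developed the corresponding nonconvex duality. Shapiro and Sun (2004) extended it to problems

$$\min_{x\in\mathscr X} f(x)\quad\text{subject to}\quad G(x)\in K, \tag{1.1}$$

where $K$ is a closed convex subset of a Hilbert space $\mathscr Y$. Their Theorem 3.2 shows that $C^{1,1}$ smoothness, together with a constraint qualification and suitable stability and boundedness conditions, makes every Lagrange multiplier an augmented Lagrange multiplier. Later existence results include those of Rückmann and Shapiro (2009) for semi-infinite programs and of Dolgopolik (2018, 2025) for cone constraints. In these works the augmenting function is prescribed.

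For pointwise constraints, smoothness and constraint qualifications are usually available only in the supremum norm, which does not come from a scalar product. The two-norm approach to optimal control (e.g., Maurer 1981) assumes that a weaker norm compatible with the data is given. We ask whether such a norm has to exist. *If $\mathscr Y=C(T)$, can the scalar product be chosen so that an augmented Lagrange multiplier exists?* The finite-dimensional form of this question concerns Powell's parameters. *How large must their sum be, as the number of constraints grows?*

The answers depend on smoothness, and the dividing line is Gevrey class 2, which lies strictly between analyticity and infinite differentiability. In §2 we define the weighted augmented Lagrangian, and in §3 we prove the underlying inequalities. Existence for data of Gevrey class 2 is established in §4. Theorem 4.1 assumes quadratic growth and a surjective constraint derivative, while Theorem 4.2 treats systems of equality and cone constraints under a second-order condition. In §5 we show that the smoothness assumption is sharp and determine the size of the penalty for less smooth equality constrained problems. The existence results are local in $x$.

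The main tool, Theorem 3.1, bounds a function of Gevrey class 2 on $C(T)$, vanishing with its derivative at the origin, by $\int y^2d\mu$ near the origin. For quadratic forms this is Grothendieck's inequality (Grothendieck 1956; see Pisier 2012, and Kalton et al. 2008 for other spaces). Multilinear versions of that inequality were proved by Blei (1979) and Tonge (1978). For nonpolynomial functions, the closest work we know is the qualitative theory of smooth functions on $c_0$ due to Wells (1969) and Hájek (1998). Lemma 3.1 can be viewed as a quantitative form of Hájek's weak continuity theorem. Lemma 3.2 passes from disjoint to overlapping supports, a step with an analogue for polynomials in query complexity (see Anshu et al. 2020). To our knowledge, the Gevrey threshold and the rates are new.

Throughout, $\mathscr X$ is a real Banach space, $T$ is a compact Hausdorff space, $\mathscr Y=C(T)$, the set $K\subset\mathscr Y$ is closed and convex, and $x_0$ is feasible for (1.1). The space $\mathbb R^m=C(\{1,\dots,m\})$ carries the maximum norm, and $e_i$ are its coordinate vectors. A *measure* is a finite nonnegative Radon measure on $T$, and

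$$|y|_\mu^2:=\int_T y^2\,d\mu .$$

Derivatives are normed as multilinear mappings. For $a\ge1$, we say that a mapping $F$ belongs, on an open set, to

- $C^k(a)$ if it is $k$ times continuously differentiable and $\|D^jF\|\le a$ for $0\le j\le k$;
- $\mathscr G^s(a)$ if it is infinitely differentiable and $\|D^jF\|\le a^{j+1}(j!)^s$ for all $j\ge0$.

The latter is the *Gevrey class* of order $s\ge1$. The symbol $\mathscr C$ stands for one of the classes $C^k$, $k\ge3$, or $\mathscr G^s$, $s\ge2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $a$ and the class, and may change from line to line.

We use the chain rule estimate

$$\frac{\|D^j(F\circ H)\|}{j!}\le\sum_{l=1}^j\frac{\|D^lF\|}{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\ \prod_{i=1}^l\frac{\|D^{j_i}H\|}{j_i!}. \tag{1.2}$$

The above classes are preserved by products, compositions, and the inverse and implicit function theorems (see Yamanaka 1989 for the Gevrey case). The resulting bounds and radii depend only on the given ones and on the norm of the inverted derivative, not on the spaces. Indeed, since $l!\,j_1!\cdots j_l!\le j!$ in (1.2), the majorant estimates for analytic mappings carry over with an extra factor $(j!)^{s-1}$.

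## 2. Weighted augmented duality

For $\lambda\in\mathscr Y^*$ and a measure $\mu$, consider the Lagrangian $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$ and the augmented Lagrangian

$$\mathscr L(x,\lambda,\mu):=\inf_{y\in K-G(x)}\big\{f(x)-\langle\lambda,y\rangle+|y|_\mu^2\big\}.$$

The penalty parameter is absorbed in $\mu$, and we call $\mu(T)$ the *total penalty*. If $T=\{1,\dots,m\}$ and $K=\{0\}$, then

$$\mathscr L(x,\lambda,\mu)=f(x)+\sum_i\lambda_iG_i(x)+\sum_i\mu_iG_i(x)^2,$$

and the total penalty is $\sum_i\mu_i$.

We say that $\lambda$ is an *augmented Lagrange multiplier with weight $\mu$ and radius $\varepsilon>0$* if

$$f(x)-\langle\lambda,y\rangle+|y|_\mu^2\ge f(x_0)\quad\text{whenever}\quad \|x-x_0\|\le\varepsilon,\ \ G(x)+y\in K. \tag{2.1}$$

In that case $(x_0,\lambda)$ is a saddle point of $\mathscr L(\cdot,\cdot,\mu)$, with $x$ restricted to the ball.

This definition agrees with the Hilbert space one. After adding the variation of $\lambda$ to $\mu$, we can regard $\lambda$ as an element of $L^2(\mu)$. Inequality (2.1) then extends by continuity to the closure of $K$ in $L^2(\mu)$. It becomes condition (2.3) of Shapiro and Sun (2004), with $\tau=1$, for the problem restricted to the ball.

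Weights will be obtained from the following standard separation argument (cf. Pisier 2012, §23).

**Lemma 2.1.** *Let $\psi$ be a real function on a set $S\subset\mathscr Y$, and let $M\ge0$. There is a measure $\mu$ with $\mu(T)\le M$ and $\psi(y)\le|y|_\mu^2$ on $S$ if and only if*

$$\sum_lp_l\psi(y^l)\le M\Big\|\sum_lp_l(y^l)^2\Big\| \tag{2.2}$$

*for all finite families $y^l\in S$, $p_l\ge0$.*

**Proof.** Necessity is clear. The measures of mass at most $M$ form a convex weak\* compact set, over which the maximum of $\int z\,d\mu$ equals $M\|z\|$ for $z\ge0$. Fix $y^1,\dots,y^n\in S$. By (2.2) and the minimax theorem on the product of this set and the simplex, some such $\mu$ satisfies $|y^l|_\mu^2\ge\psi(y^l)$ for all $l$. Compactness gives one measure for all of $S$. □

## 3. Quadratic majorants of smooth functions

We verify (2.2) in three steps. First we estimate increments in coordinate directions, then increments in random directions that are small in mean square. For Gevrey class 2, the second estimate is of Hölder type, and the third step improves it to a linear one.

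For $t>1$ put

$$\omega(t):=\begin{cases}(\log t)^{1-k}&\text{if }\mathscr C=C^k,\\ \exp\big(-c(\log t)^{1/(s-1)}\big)&\text{if }\mathscr C=\mathscr G^s.\end{cases}$$

The convention on $c$ applies here as well. For $\mathscr G^2$ we have $\omega(t)=t^{-c}$.

**Lemma 3.1.** *If $n\ge2$ and the real function $\varphi$ belongs to $\mathscr C(a)$ on $\mathbb R^n$, then*

$$\frac1n\sum_{l=1}^n|\varphi(e_l)-\varphi(0)|\le C\omega(n).$$

**Proof.** Mollification preserves the assumed bounds, so we may suppose that all derivatives of $\varphi$ exist and are bounded. Let $M_j:=\sup\|D^j\varphi\|$. Fix an integer $k\ge2$, and let $d$ be the even one of the numbers $k-2$ and $k-1$. We use the real part of an almost analytic extension (cf. Dyn'kin 1993):

$$\Phi(x,y):=\sum_{j\le d,\ j\text{ even}}\frac{(-1)^{j/2}}{j!}D^j\varphi(x)[y^j].$$

Here $y^j$ denotes $j$ copies of the argument $y$. For $\Delta_l:=\partial_{x_l}^2+\partial_{y_l}^2$ the terms telescope, giving

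$$\Delta_l\Phi(x,y)=\frac{(-1)^{d/2}}{d!}D^{d+2}\varphi(x)[e_l,e_l,y^d]. \tag{3.1}$$

Let $\rho:=\pi/\log n$, and let $B_l,B_l'$, $1\le l\le n$, be independent standard Brownian motions. Denote by $\vartheta_l$ the exit time of $B_l'$ from $(-\rho,\rho)$, and put $\vartheta:=\max_l\vartheta_l$. Since $\mathbb E\exp(\vartheta_l/\rho^2)=1/\cos\sqrt2$, Jensen's inequality gives $\mathbb E\vartheta\le C\rho^2\log n$. Set

$$X_l(t):=x_l+B_l(t\wedge\vartheta_l),\qquad Y_l(t):=B'_l(t\wedge\vartheta_l),\qquad H(x):=\mathbb E\,\Phi(X(\vartheta),Y(\vartheta)).$$

By Itô's formula,

$$H(x)-\varphi(x)=\frac12\int_0^\infty\mathbb E\sum_l\mathbf 1_{\{t<\vartheta_l\}}\Delta_l\Phi(X(t),Y(t))\,dt. \tag{3.2}$$

We claim that

$$|H(x)-\varphi(x)|\le C\,\frac{M_k\rho^k}{(k-2)!}\log n, \tag{3.3}$$

with an absolute constant $C$.

Suppose first that $k$ is even. Every bilinear form $Q$ on $\mathbb R^n$ satisfies $\sum_l|Q(e_l,e_l)|\le\|Q\|$. To see this, average $Q(\sum\epsilon_le_l,\sum\sigma_l\epsilon_le_l)$ over all signs $\epsilon_l$, with $\sigma_l:=\operatorname{sign}Q(e_l,e_l)$. Thus (3.1) gives $\sum_l|\Delta_l\Phi|\le M_k\rho^{k-2}/(k-2)!$ for $\|y\|\le\rho$, and (3.3) follows from the bound on $\mathbb E\vartheta$.

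If $k$ is odd, then $\Delta_l\Phi=\pm\partial_{x_l}g_l$, where

$$g_l:=\frac{D^k\varphi(x)[e_l,y^{k-1}]}{(k-1)!},\qquad\sum_l|g_l|\le\frac{M_k\rho^{k-1}}{(k-1)!}\quad\text{for }\|y\|\le\rho .$$

Condition on $B'$. On $\{t<\vartheta_l\}$, Gaussian integration by parts replaces $\partial_{x_l}g_l$ by $g_lB_l(t)/t$. Since $\mathbb E\max_l|B_l(t)|\le C\sqrt{t\log n}$, the integrand in (3.2) is bounded in absolute value by

$$C\,\frac{M_k\rho^{k-1}}{(k-1)!}\sqrt{\frac{\log n}{t}}\ \mathbb P(t<\vartheta).$$

Moreover, $\int_0^\infty t^{-1/2}\mathbb P(t<\vartheta)\,dt=2\mathbb E\sqrt\vartheta\le C\rho\sqrt{\log n}$. Hence (3.3) holds in this case too.

Next we estimate the increments of $H$. The exit points $Z_l:=(X_l(\vartheta),Y_l(\vartheta))$ are independent. On each boundary line of the strip, $Z_l$ has density

$$u\mapsto(4\rho)^{-1}\operatorname{sech}\big(\pi(u-x_l)/(2\rho)\big).$$

The ratio $\kappa$ of the densities for $x_l=1$ and $x_l=0$ is at most $e^{\pi/(2\rho)}=\sqrt n$. Under the law corresponding to $x=0$, the variables $\kappa(Z_l)$ are therefore independent, with mean 1 and variance at most $\sqrt n$. For any signs $\sigma_l$,

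$$\frac1n\sum_l\sigma_l\big(H(e_l)-H(0)\big)=\mathbb E\Big[\Phi(Z)\,\frac1n\sum_l\sigma_l(\kappa(Z_l)-1)\Big]\le n^{-1/4}\sum_{j<k}\frac{M_j\rho^j}{j!}. \tag{3.4}$$

For the class $C^k$, (3.3) and (3.4) prove the lemma. For $\mathscr G^s$, take $k:=\lfloor(2a\rho)^{-1/(s-1)}\rfloor$. If $k<2$, then $n\le C$ and the assertion is trivial. Otherwise $M_j\rho^j/j!\le a2^{-j}$ for $j\le k$, and we obtain the bound $C(k^22^{-k}\log n+n^{-1/4})\le C\omega(n)$. □

We call a function on $\mathbb R^m$ *periodic* if it has period $2\pi$ in each variable.

**Lemma 3.2.** *Let $\varphi\in\mathscr C(a)$ be a periodic function on $\mathbb R^m$, and let $0<t<1$. If a random vector $\xi$ satisfies $\mathbb E\xi_i^2\le t$ for all $i$, then*

$$\mathbb E|\varphi(x+\xi)-\varphi(x)|\le C\omega(1/t)\quad\forall\,x\in\mathbb R^m.$$

**Proof.** Let $h(\delta)$ be the supremum of the left-hand side over all $x$ and all random vectors with $\mathbb P(\xi_i\ne0)\le\delta$ for every $i$. Since $h(\delta)\le2am\delta$, we have $h(\delta)\to0$ as $\delta\downarrow0$.

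Let $\delta\le1/8$, and consider such a vector $\xi$. By periodicity we may assume that $\|\xi\|\le\pi$. Take $n:=\lfloor\delta^{-1/3}\rfloor$ independent copies $\xi^1,\dots,\xi^n$. Obtain $\eta^l$ from $\xi^l$ by setting its $i$th coordinate to zero whenever at least three of the *other* copies have a nonzero $i$th coordinate.

For each $i$, at most three of the numbers $\eta_i^l$ are nonzero. Hence the linear mapping $u\mapsto\sum_lu_l\eta^l$ has norm at most $3\pi$. Apply Lemma 3.1 to $u\mapsto\varphi(x+\sum_lu_l\eta^l)$ and take expectations. By symmetry,

$$\mathbb E|\varphi(x+\eta^1)-\varphi(x)|\le C\omega(n)\le C\omega(1/\delta).$$

Conditionally on $\xi^1$, each coordinate of $\eta^1-\xi^1$ is nonzero with probability at most $(n\delta)^3\le\delta^2$. The definition of $h$, at the base point $x+\xi^1$, gives

$$\mathbb E|\varphi(x+\eta^1)-\varphi(x+\xi^1)|\le h(\delta^2).$$

Thus $h(\delta)\le C\omega(1/\delta)+h(\delta^2)$, and iteration yields

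$$h(\delta)\le C\sum_{j\ge0}\omega(\delta^{-2^j})\le C\omega(1/\delta).$$

The last bound is trivial for $1/8<\delta<1$.

Now suppose that $\mathbb E\xi_i^2\le t$. Setting to zero all coordinates with $|\xi_i|\le t^{1/4}$ changes $\varphi(x+\xi)$ by at most $Ct^{1/4}$. Each coordinate of the resulting vector is nonzero with probability at most $t^{1/2}$. The required expectation is therefore at most $Ct^{1/4}+h(t^{1/2})\le C\omega(1/t)$. □

For $b>0$ define

$$[\varphi]_b:=\sup_{j\ge0}\ \sup_x\frac{\|D^j\varphi(x)\|}{b^j(j!)^2}.$$

**Lemma 3.3.** *There are absolute constants $b>0$ and $C$ such that, for every smooth periodic $\varphi$ on $\mathbb R^m$ with $[\varphi]_b<\infty$ and all finite families $y^l\in\mathbb R^m$, $p_l\ge0$,*

$$\Big|\sum_lp_l\big(\varphi(y^l)-\varphi(0)-D\varphi(0)y^l\big)\Big|\le C[\varphi]_b\,\Big\|\sum_lp_l(y^l)^2\Big\|. \tag{3.5}$$

**Proof.** By scaling the $p_l$, we may assume that $\|\sum_lp_l(y^l)^2\|=1$. Let $N_l$ be independent Poisson processes with rates $p_l$, and put

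$$\xi(t):=\sum_l(N_l(t)-p_lt)y^l,\qquad P_t\psi(x):=\mathbb E\psi(x+\xi(t)),\qquad A_t:=P_t-I.$$

The operators $P_t$ form a semigroup of contractions for $\|\cdot\|_\infty$ and for each of the norms $[\cdot]_b$. The sum on the left of (3.5) equals $\lim_{t\downarrow0}t^{-1}A_t\varphi(0)$. Since $\mathbb E\xi_i(t)^2\le t$, Lemma 3.2 for $\mathscr G^2(1)$ gives an absolute constant $\theta>0$ such that, for periodic $\psi$,

$$\|A_t\psi\|_\infty\le Ct^\theta[\psi]_1,\qquad0<t\le1. \tag{3.6}$$

Fix an integer $\nu\ge2$ with $\nu\theta\ge2$, and set $b:=1/(e\nu^2)$. Kolmogorov's inequality for functions on $\mathbb R$ (see DeVore and Lorentz 1993) gives

$$\|g^{(j)}\|_\infty\le2\|g\|_\infty^{1-1/\nu}\|g^{(\nu j)}\|_\infty^{1/\nu}.$$

Apply it to the restrictions of $\psi$ to lines. We have $(\nu j)!\le\nu^{\nu j}(j!)^\nu$, and polarization of a symmetric $j$-linear form costs at most $e^j$. It follows that

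$$[\psi]_1\le2\|\psi\|_\infty^{1-1/\nu}[\psi]_b^{1/\nu}. \tag{3.7}$$

Assume that $[\varphi]_b\le1$, and let $d_j(t):=\|A_t^j\varphi\|_\infty$. Since $[A_t^j\varphi]_b\le2^j$, (3.6) and (3.7) imply

$$d_{j+1}(t)\le C2^jt^\theta d_j(t)^{1-1/\nu}.$$

The exponents defined by $\alpha_0=0$ and $\alpha_{j+1}=\theta+(1-1/\nu)\alpha_j$ converge to $\nu\theta\ge2$. Hence there is an absolute integer $n\ge2$ with $d_n(t)\le Ct^{3/2}$ for $0<t\le1$.

We return to first differences by Marchaud's argument (see DeVore and Lorentz 1993). Expanding $A_{2t}^j=A_t^j(2I+A_t)^j$ and using $\|A_t\|\le2$, we obtain

$$d_j(t)\le2^{-j}d_j(2t)+2^jd_{j+1}(t). \tag{3.8}$$

Restrict $t$ to the values $1,\frac12,\frac14,\dots$, and note that $d_j(1)\le2^j$. For $j\ge2$ we have $2^{3/2-j}<1$, so (3.8) transfers a bound on $t^{-3/2}d_{j+1}(t)$ to a bound on $t^{-3/2}d_j(t)$. By descending induction, $d_2(t)\le Ct^{3/2}$. For $j=1$, (3.8) now gives

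$$\frac{d_1(t)}t\le\frac{d_1(2t)}{2t}+Ct^{1/2}.$$

Summing over dyadic values yields $d_1(t)/t\le C$, which proves (3.5). □

**Theorem 3.1.** *Let the real function $V$ belong to $\mathscr G^2(a)$ on the ball $\|y\|<1/a$ of $C(T)$, with $V(0)=0$ and $DV(0)=0$. Then there exist $r>0$, depending only on $a$, and a measure $\mu$ with $\mu(T)\le C$ such that*

$$|V(y)|\le|y|_\mu^2\quad\text{for }\|y\|\le r. \tag{3.9}$$

*If also $D^2V(0)=0$, they can be chosen so that*

$$|V(y)|\le\|y\|^{1/2}|y|_\mu^2\quad\text{for }\|y\|\le r. \tag{3.10}$$

**Proof.** Suppose first that $T$ is finite. With $b$ from Lemma 3.3, let $r:=e^{-1/b}/(2a)$ and $\varphi(x):=V(r\sin x)$, where the sine acts coordinatewise. We have $|\varphi|\le a$. For $j\ge1$, (1.2) and the inequality $l^j\le b^jj!\,e^{l/b}$ give

$$\|D^j\varphi\|\le a\sum_{l=1}^j(ar)^l\,l!\,l^j\le ab^j(j!)^2\sum_{l\ge1}(are^{1/b})^l=ab^j(j!)^2.$$

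Thus $[\varphi]_b\le a$. Every $y$ with $\|y\|\le r$ can be written as $r\sin x$ with $|x_i|\le2|y_i|/r$. By Lemma 3.3, condition (2.2) holds on this ball for both $V$ and $-V$, with $M=C$.

For general $T$, fix finitely many $y^l$ in the ball. Choose a finite partition of unity $(\chi_i)$ and points $t_i$ such that $\sum_iy^l(t_i)\chi_i$ is uniformly close to $y^l$ for every $l$. Apply the finite case to $u\mapsto V(\sum_iu_i\chi_i)$ and the vectors $(y^l(t_i))_i$. Letting the approximation error tend to zero gives (2.2) with the same constant. Lemma 2.1, applied to $V$ and $-V$, proves (3.9).

If $D^2V(0)=0$, then by Taylor's formula the functions

$$V_j(y):=8^jV(2^{-j}y),\qquad j\ge0, \tag{3.11}$$

belong to one class $\mathscr G^2(a')$, with $a'$ depending only on $a$. Applying (3.9) to them, we obtain a common radius $r$ and measures $\mu_j$ of mass at most $C$ such that $|V(y)|\le2^{-j}|y|_{\mu_j}^2$ for $\|y\|\le2^{-j}r$. Put $\mu:=(2/r)^{1/2}\sum_j2^{-j/2}\mu_j$. Choosing $j$ with $2^{-j-1}r<\|y\|\le2^{-j}r$ gives (3.10). □

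For less smooth functions the mass depends on the dimension.

**Theorem 3.2.** *Let $\mathscr C$ be $C^k$, $k\ge3$, or $\mathscr G^s$, $s>2$. Let $V\in\mathscr C(a)$ on the ball $\|y\|<1/a$ of $\mathbb R^m$, $m\ge2$, with $V(0)=0$ and $DV(0)=0$. Then (3.9) holds with $r=1/(2a)$ and a measure of mass at most $Cm\,\omega(m)$.*

**Proof.** Theorem 3.1 and homogeneity take care of the quadratic part of $V$. We may therefore assume that $D^2V(0)=0$. The functions (3.11), and hence the periodic functions $V_j(r\sin x)$, belong to one class $\mathscr C(a')$. For a random vector $\xi$ with $\|\xi\|\le r$, we have

$$\mathbb E|V_j(\xi)|\le C\omega(m)+C\sqrt m\,\max_i\mathbb E\xi_i^2 .$$

Indeed, if $\max_i\mathbb E\xi_i^2\le r^2/(4\sqrt m)$, this follows from Lemma 3.2 applied to $\arcsin(\xi/r)$. Otherwise it follows from $|V_j|\le C$.

Lemma 2.1, applied to $|V_j|-C\omega(m)$, gives measures $\mu_j$ of mass at most $C\sqrt m$ such that $|V_j(y)|\le C\omega(m)+|y|_{\mu_j}^2$ for $\|y\|\le r$. Consequently, for $2^{-j-1}r<\|y\|\le2^{-j}r$,

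$$|V(y)|\le C\omega(m)\|y\|^2+2^{-j}|y|^2_{\mu_j}.$$

Let $\mu$ be $\sum_j2^{-j}\mu_j$ plus $C\omega(m)$ times the counting measure. Its mass is at most $C\sqrt m+Cm\,\omega(m)\le Cm\,\omega(m)$. □

## 4. Existence of augmented Lagrange multipliers

We consider the following assumptions on the ball $U:=\{x:\|x-x_0\|<1/a\}$.

**(A1)** The mappings $f-f(x_0)$ and $G-G(x_0)$ belong to $\mathscr C(a)$ on $U$.

**(A2)** For every $y\in\mathscr Y$ there is $h\in\mathscr X$ with $DG(x_0)h=y$ and $\|h\|\le a\|y\|$.

**(A3)** Every feasible $x\in U$ satisfies $f(x)\ge f(x_0)+a^{-1}\|x-x_0\|^2$.

By the open mapping theorem, (A2) holds for some $a$ whenever $DG(x_0)$ is onto. Under these assumptions there is a Lagrange multiplier $\bar\lambda$ (Bonnans and Shapiro 2000, Theorem 3.9), that is,

$$D_xL(x_0,\bar\lambda)=0,\qquad\langle\bar\lambda,z\rangle\le0\quad\forall\,z\in K-G(x_0). \tag{4.1}$$

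By (A2) it is unique and $\|\bar\lambda\|\le C$. We write $Q:=\frac12D^2_{xx}L(x_0,\bar\lambda)$. The next lemma eliminates the variable $x$ by a standard sensitivity argument.

**Lemma 4.1.** *Suppose that (A1)–(A3) hold. There are positive constants $a',r,\gamma$, depending only on $a$ and the class, and a function $V\in\mathscr C(a')$ on the ball $\|y\|<1/a'$, such that $V(0)=0$, $DV(0)=0$, and*

$$L(x,\bar\lambda)-L(x_0,\bar\lambda)\ge V(G(x)-G(x_0))\quad\text{for }\|x-x_0\|\le r, \tag{4.2}$$

$$V(z)-\langle\bar\lambda,z\rangle\ge\gamma\|z\|^2\quad\text{for }z\in K-G(x_0),\ \|z\|\le r. \tag{4.3}$$

**Proof.** Let $\mathscr N:=\ker DG(x_0)$. By Lyusternik's theorem, each $h\in\mathscr N$ is tangent to a curve on which $G=G(x_0)$. Expanding $L(\cdot,\bar\lambda)$ along this curve and using (A3), we obtain $Q(h,h)\ge a^{-1}\|h\|^2$. Thus $Q$ makes $\mathscr N$ a Hilbert space. By the Riesz theorem, the relations

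$$Q(\Pi h,u)=Q(h,u)\quad\forall\,u\in\mathscr N$$

define a projection $\Pi$ of $\mathscr X$ onto $\mathscr N$ with $\|\Pi\|\le a\|Q\|$.

The derivative at $x_0$ of the mapping

$$x\mapsto(u,w):=\big(\Pi(x-x_0),\,G(x)-G(x_0)\big)\in\mathscr N\times\mathscr Y$$

has an inverse of norm at most $C$. Let $\Psi$ be the local inverse of this mapping, and put

$$F(u,w):=L(\Psi(u,w),\bar\lambda)-L(x_0,\bar\lambda). \tag{4.4}$$

Then $F(0)=0$, $DF(0)=0$, and $D^2_{uu}F(0)=2Q|_{\mathscr N}$. The bound on third derivatives makes $F$ strongly convex in $u$ on a product of balls of radius $c$.

For small $w$, the implicit function theorem gives the minimizer $u(w)$ as the solution of $D_uF(u,w)=0$. Set $V(w):=F(u(w),w)$, so that (4.2) holds. In the Gevrey case, $u(\cdot)$ and $V$ belong to the same class as the data. In the $C^k$ case, $u(\cdot)$ is $C^{k-1}$, and the identity $DV(w)=D_wF(u(w),w)$ shows that $V$ is $C^k$. All bounds depend only on $a$ and the class.

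Finally, for small $z\in K-G(x_0)$, the point $x:=\Psi(u(z),z)$ is feasible and $f(x)-f(x_0)=V(z)-\langle\bar\lambda,z\rangle$. Since $\|z\|\le C\|x-x_0\|$, (A3) implies (4.3). □

**Theorem 4.1.** *Suppose that (A1)–(A3) hold with $\mathscr C=\mathscr G^2$. Then $\bar\lambda$ is an augmented Lagrange multiplier with some weight $\mu$ and radius $\varepsilon>0$. The radius and an upper bound for $\mu(T)$ can be chosen to depend only on $a$, and not on $\mathscr X$, $T$, or $K$.*

**Proof.** Write the function of Lemma 4.1 as $V=q+R$, where $q$ is its quadratic part. Apply Theorem 3.1 to $q$, $R$, and $\langle\bar\lambda,\cdot\rangle^2$, and add the measures. After decreasing $r$, we have a measure $\mu$ of mass at most $C$ such that, with $|\cdot|:=|\cdot|_\mu$,

$$|q(w)|\le|w|^2,\qquad|\langle\bar\lambda,w\rangle|\le|w|,\qquad|R(w)|\le\|w\|^{1/2}|w|^2. \tag{4.5}$$

The first two inequalities hold for all $w$, and the third for $\|w\|\le r$. Choose $\kappa\in(0,1]$, depending only on $a$, with $\kappa|z|^2\le\gamma\|z\|^2$ for all $z$. Let $\rho:=\min\{r,(\kappa/8)^2\}$.

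Suppose that $\|x-x_0\|\le\varepsilon$ and $G(x)+y\in K$. Put $w:=G(x)-G(x_0)$ and $z:=w+y\in K-G(x_0)$. For small $\varepsilon$ we have $\|w\|\le\rho$, and (4.2) gives

$$f(x)-f(x_0)-\langle\bar\lambda,y\rangle\ge V(w)-\langle\bar\lambda,z\rangle. \tag{4.6}$$

Consider first the case $\|z\|\le\rho$. By (4.5) and polarization, $|q(w)-q(z)|\le2|z||y|+|y|^2$. Using (4.3) and $|w|^2\le2|z|^2+2|y|^2$, we obtain

$$\begin{aligned}V(w)-\langle\bar\lambda,z\rangle&\ge\kappa|z|^2-2|z||y|-|y|^2-\tfrac\kappa8\big(|w|^2+|z|^2\big)\\&\ge\tfrac{5\kappa}8|z|^2-2|z||y|-\tfrac54|y|^2\ \ge\ -\tfrac3\kappa|y|^2.\end{aligned}$$

If $\|z\|>\rho$, then $z':=\rho z/\|z\|$ belongs to $K-G(x_0)$ by convexity. From (4.3) and (4.5) we have $\gamma\rho^2\le2|z'|^2+|z'|$, and hence $|z|\ge|z'|\ge c$. Decrease $\varepsilon$ so that $|w|\le c/2$. Then $|y|\ge|w|$, and (4.1) gives

$$V(w)-\langle\bar\lambda,z\rangle\ge V(w)\ge-2|w|^2\ge-2|y|^2.$$

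In both cases (4.6) yields (2.1) with the weight $(3/\kappa)\mu$. □

The saddle point in Theorem 4.1 cannot in general be obtained by making the augmented Lagrangian locally convex. For example, let $T=[-1,1]$, $\mathscr X=\mathscr Y$, $G(x)=-x$, $K=\{0\}$, and

$$f(x):=\sum_{j\ge1}x(-1/j)\Big(\int_0^1x(t)\sin\pi jt\,dt\Big)^2.$$

This is a continuous cubic form by Bessel's inequality. Let $g_j(t):=\sin(\pi j\max\{t,0\})$. Take continuous functions $0\le h_j\le1$ with disjoint supports in $[-1,0)$ and $h_j(-1/j)=1$. Then $f(\alpha h_j+\beta g_j)=\alpha\beta^2/4$. In the variables $(\alpha,\beta)$, the Hessian of $f+|\cdot|_\mu^2$ at $(0,\varepsilon)$ has determinant $4|h_j|_\mu^2|g_j|_\mu^2-\varepsilon^2/4$. For every $\mu$ and $\varepsilon>0$, this is negative for large $j$.

### 4.1. Second-order conditions

Assumptions (A2) and (A3) are restrictive for inequality constraints, so we give a version that requires surjectivity only of the equality constraints. Let $T$ be the disjoint union of compact spaces $T_1$ and $T_2$. Write $G=(G_1,G_2)$, and suppose that $K=\{0\}\times K_2$. For example, $K_2$ may be the cone of nonpositive functions on $T_2$.

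Let $\bar\lambda=(\bar\lambda_1,\bar\lambda_2)$ satisfy (4.1). Put $\mathscr N:=\ker DG_1(x_0)$ and $A:=DG_2(x_0)$. The critical cone consists of those $u\in\mathscr N$ for which $Au$ is tangent to $K_2$ at $G_2(x_0)$ and $\langle\bar\lambda_2,Au\rangle=0$. In this subsection constants may depend on the problem.

**Theorem 4.2.** *Suppose that: (i) $f$ and $G$ are of Gevrey class 2 near $x_0$, (ii) $DG_1(x_0)$ is onto, (iii) $Q(u,u)\ge c\|u\|^2$ on a closed subspace $\mathscr N_0$ of finite codimension in $\mathscr N$, and (iv) $Q(u,u)>0$ for every nonzero critical direction $u$. Then $\bar\lambda$ is an augmented Lagrange multiplier with some weight and radius.*

**Proof.** As in Lemma 4.1, there is a $Q$-orthogonal projection of $\mathscr X$ onto $\mathscr N_0$. Thus $\mathscr N=\mathscr N_0\oplus\mathscr N_1$, where $\mathscr N_1$ is finite dimensional and $Q$-orthogonal to $\mathscr N_0$. In particular, $\mathscr N$ is complemented in $\mathscr X$ and isomorphic to a Hilbert space.

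Let $\Gamma$ consist of $-\bar\lambda_2$ and the normal cone to $K_2$ at $G_2(x_0)$. The critical cone is $\{u\in\mathscr N:\langle\ell,Au\rangle\le0\ \forall\ell\in\Gamma\}$. We claim that there are a finite set $J\subset\Gamma$ and an integer $n\ge1$ such that

$$Q(u,u)+n\sum_{\ell\in J}\langle\ell,Au\rangle_+^2\ge n^{-1}\|u\|^2\quad\forall\,u\in\mathscr N. \tag{4.7}$$

Otherwise, choose a violating unit vector for each pair $(J,n)$. A subnet of these vectors converges weakly to some $\bar u$, which is critical because $Q$ is bounded. Their $\mathscr N_1$-components converge in norm, and $Q$ is weakly lower semicontinuous on $\mathscr N_0$. Hence $Q(\bar u,\bar u)\le0$, and $\bar u=0$ by (iv). The $\mathscr N_1$-components then tend to zero, and by (iii) so do the $\mathscr N_0$-components. This contradicts the normalization.

Use the coordinates $\zeta=(u,w):=(\Pi(x-x_0),G_1(x))$, where $\Pi$ is a bounded projection onto $\mathscr N$. Let $\Psi$ be the inverse mapping, define $F$ by (4.4), and put

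$$g_\ell(u,w):=\langle\ell,G_2(\Psi(u,w))-G_2(x_0)\rangle,\qquad\ell\in J.$$

Equip $\mathscr N^*$ with an equivalent Hilbert norm. Theorem 3.1 applies to each of the functions

$$F(0,w),\qquad\|D_uF(0,w)\|^2,\qquad g_\ell(0,w)^2,\qquad\langle\ell,y_2\rangle^2.$$

Let $\mu$ be the sum of the resulting measures on $T_1$ and $T_2$.

Suppose that $x$ is near $x_0$ and $G(x)+y\in K$, so that $y_1=-w$. Set $z:=G_2(x)+y_2-G_2(x_0)$ and $\sigma:=-\langle\bar\lambda_2,z\rangle\ge0$. For $\ell\in J$ we have $\langle\ell,z\rangle\le\sigma$ and $g_\ell(\zeta)=\langle\ell,z-y_2\rangle$. Taylor expansions in $u$ give

$$\langle\ell,Au\rangle\le\sigma+2|y|_\mu+C\|\zeta\|\|u\|,$$

$$F(\zeta)\ge Q(u,u)-|y|_\mu^2-C\|u\||y|_\mu-C\|\zeta\|\|u\|^2.$$

Combine these inequalities with (4.7) and $\langle\ell,Au\rangle_+\le C\|u\|$. We obtain

$$\begin{aligned}f(x)-f(x_0)-\langle\bar\lambda,y\rangle&=F(\zeta)+\sigma\\&\ge(n^{-1}-C\|\zeta\|)\|u\|^2+(1-C\|u\|)\sigma-C\|u\||y|_\mu-|y|_\mu^2.\end{aligned}$$

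For small $\zeta$, the right-hand side is at least $-C|y|_\mu^2$. Thus (2.1) holds with a multiple of $\mu$. □

Condition (iii) is the usual Legendre-type assumption. Condition (iv) corresponds to condition (3.39) of Shapiro and Sun (2004).

## 5. Sharpness and the size of the penalty

Our lower bounds use the familiar logarithmic smoothing of the maximum (e.g., Nesterov 2005).

**Lemma 5.1.** *For every $m\ge3$ there is a smooth function $W_m:\mathbb R^m\to[0,1]$ such that $W_m(y)=0$ for $\|y\|\le1/4$, $W_m(e_i)=1$ for all $i$, and, with an absolute constant $C$,*

$$\|D^jW_m\|\le C^jj!\,\max\{(\log m)^{j-1},\,j!\},\qquad j\ge1. \tag{5.1}$$

**Proof.** Let $\beta:=\log m$ and $S(y):=(4\beta)^{-1}\log\sum_ie^{4\beta y_i}$. Then

$$\max_iy_i\le S(y)\le\max_iy_i+\tfrac14.$$

For real $y$ and complex $h$ with $\|h\|\le1/(12\beta)$, any convex combination of the numbers $e^{4\beta h_i}$ lies within $1/2$ of $1$. Hence $S$ extends holomorphically to these points, with $|S(y+h)-S(y)|\le1/(4\beta)$. Cauchy's estimates and polarization give $\|D^jS\|\le C^jj!\,\beta^{j-1}$.

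Take a function $\chi:\mathbb R\to[0,1]$ of Gevrey class 2 that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. One example is the normalized primitive of $\exp(-1/((t-\frac12)(1-t)))$ on $(1/2,1)$. Set $W_m:=\chi\circ S$. By (1.2),

$$\|D^jW_m\|\le C^jj!\max_{1\le l\le j}l!\,\beta^{j-l}.$$

The sequence $l!\,\beta^{j-l}$ is logarithmically convex, so its maximum is attained at $l=1$ or $l=j$. □

**Theorem 5.1.** *Let $T$ be infinite, and let $M_j>0$, $j\ge0$, satisfy $(M_j/(j!)^2)^{1/j}\to\infty$. There is an infinitely differentiable function $f$ on $\mathscr X=C(T)$, with $\|D^jf\|\le M_j$ for all $j$, such that the problem with $G(x)=-x$ and $K=\{0\}$ has no augmented Lagrange multiplier for any weight and radius. This remains true if $|\cdot|_\mu$ in (2.1) is replaced by any continuous seminorm induced by a semidefinite scalar product.*

**Proof.** An infinite compact Hausdorff space contains infinitely many disjoint nonempty open sets. Choose points $t_i$ and continuous functions $0\le h_i\le1$ with disjoint supports and $h_i(t_i)=1$.

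By (5.1) and $(\log m)^j\le4^jj!\,m^{1/4}$, the $j$th derivative of $y\mapsto m^{-1/2}W_m(ny)$ has norm at most $m^{-1/4}(Cn)^j(j!)^2$. For each $n\ge1$, we can therefore choose $m_n\ge n+2$ so large that this bound is at most $2^{-n}M_j$ for all $j\ge0$. Take disjoint index sets $I_n$ of cardinality $m_n$, and define

$$f(x):=-\sum_{n\ge1}m_n^{-1/2}\,W_{m_n}\big((nx(t_i))_{i\in I_n}\big).$$

Then $\|D^jf\|\le M_j$, $f(0)=0$, and $f(h_i/n)=-m_n^{-1/2}$ for $i\in I_n$.

Suppose that (2.1) holds for some $\lambda$, some $\varepsilon>0$, and a seminorm $|\cdot|\le M\|\cdot\|$ of the stated kind. Averaging $|\sum_{i\in I_n}\pm h_i|^2$ over signs gives $\sum_{i\in I_n}|h_i|^2\le M^2$. For $n\ge1/\varepsilon$, put $x=y=h_i/n$ in (2.1) and sum over $i\in I_n$. This gives $m_n^{1/2}\le M^2+\|\lambda\|$, which is false for large $n$. □

This problem satisfies (A2), (A3), and conditions (ii)–(iv) of Theorem 4.2. With $M_j=(j!)^2(\log(j+2))^j$, its data belong to every Gevrey class of order $s>2$. Thus, for infinite $T$, the existence assertions of Theorems 4.1 and 4.2 hold for the class $\mathscr G^s$ exactly when $s\le2$.

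In finite dimensions, Theorem 4.1 bounds the sum of the penalty parameters independently of the number of constraints. For less smooth data we have the following result.

**Theorem 5.2.** *Let $\mathscr Y=\mathbb R^m$, $m\ge3$, and $K=\{0\}$. Let $\mathscr C$ be $C^k$, $k\ge3$, or $\mathscr G^s$, $s>2$.*

*(a) Under (A1)–(A3), $\bar\lambda$ is an augmented Lagrange multiplier with a radius depending only on $a$ and the class, and with a weight satisfying, respectively,*

$$\sum_i\mu_i\le\frac{Cm}{(\log m)^{k-1}}\qquad\text{or}\qquad\sum_i\mu_i\le Cm\exp\big(-c(\log m)^{1/(s-1)}\big).$$

*(b) There is a constant $a_0$, depending only on the class, with the following property. For every $\varepsilon\in(0,1]$ and every $m\ge3$, there is a problem satisfying (A1)–(A3) with $a=a_0$ for which any weight admitting an augmented Lagrange multiplier of radius $\varepsilon$ satisfies, respectively,*

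$$\sum_i\mu_i\ge\frac{c_\varepsilon m}{(\log m)^{k-1}}\qquad\text{or}\qquad\sum_i\mu_i\ge c_\varepsilon m\exp\big(-C_\varepsilon(\log m)^{1/(s-1)}\big).$$

*Here $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$ and the class.*

**Proof.** For $K=\{0\}$, the constraint in (2.1) means that $y=-G(x)$. Hence (4.2) gives $f(x)-f(x_0)-\langle\bar\lambda,y\rangle\ge V(-y)$, and (a) follows from Theorem 3.2.

For (b), take $\mathscr X=\mathbb R^m$, $G(x)=-x$, and $f(x):=-\alpha W_m(x/\varepsilon)$. In the $C^k$ case, let $\alpha:=\varepsilon^k(\log m)^{1-k}$. In the Gevrey case, let

$$\alpha:=\exp\Big(-(s-1)(\varepsilon^{-1}\log m)^{1/(s-1)}-(s-2)\varepsilon^{-1/(s-2)}\Big).$$

By (5.1), $f\in\mathscr C(a_0)$ with $a_0$ independent of $m$ and $\varepsilon$. In the Gevrey case this uses $t^j\le(j!)^p\exp(pt^{1/p})$, with $(t,p)=(\varepsilon^{-1}\log m,\,s-1)$ and $(t,p)=(\varepsilon^{-1},\,s-2)$. Assumptions (A2) and (A3) are immediate.

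Since $f$ vanishes near zero, (2.1) forces $\lambda=0$. Taking $x=y=\varepsilon e_i$ then gives $\mu_i\ge\alpha/\varepsilon^2$ for every $i$. □

Finally, the structural assumptions of §4 are needed even for quadratic data. Let $\mathscr X=\ell_2\times\mathbb R$, let $T$ be the unit ball of $\ell_2$ with the weak topology, and consider

$$\min\ 2\sigma^2-\|x\|^2\quad\text{subject to}\quad\langle t,x\rangle-\sigma\le0\quad\forall\,t\in T.$$

The feasible set is $\{\|x\|\le\sigma\}$. At the origin, Robinson's constraint qualification, quadratic growth, and condition (iv) of Theorem 4.2 all hold. Apply (2.1) at the points $(\pm\varepsilon e_j,0)$ with $y(t)=\mp\varepsilon t_j$, and add the two inequalities. This gives $\int t_j^2\,d\mu\ge1$ for every $j$, which is impossible because $\sum_jt_j^2\le1$. Therefore (A2) cannot be replaced by Robinson's constraint qualification in Theorem 4.1, and condition (iii) cannot be removed from Theorem 4.2.
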